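# A Short Proof of the Sample Complexity of Reward-free Reinforcement Learning under Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free reinforcement learning (RL) requires an agent to gather its data before it is told what to optimize. For low-rank MDPs, Cheng, Huang, Yang and Liang (2023) proved that their algorithm RAFFLE finds an $\epsilon$-optimal policy for any reward from $\tilde O(H^3d^2K(d^2+K)/\epsilon^2)$ trajectories, where $H$ is the horizon, $d$ the rank and $K$ the number of actions. We give a short, self-contained proof of this theorem for the same algorithm and parameters. Its only outside probabilistic tool is Ville's inequality. It needs no matrix concentration, covering argument or population covariance matrix. The proof also shows that the learned model is accurate on whole trajectories, and that a smaller regularizer lowers the sample complexity to $\tilde O(H^3d^2K^2/\epsilon^2)$.

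## 1 Introduction

Reward-free RL (Jin et al., 2020) separates data collection from planning, so that one dataset serves many tasks. When the transition kernel is linear in known features, an elliptical bonus tells the agent where data are missing (Wang et al., 2020). In a low-rank MDP the features must be learned too, and the bonus is built from features that change with the data.

Agarwal et al. (2020) gave the first reward-free guarantee for this model, with $\tilde O(H^{22}K^9d^7/\epsilon^{10})$ trajectories. Building on the reward-known algorithm REP-UCB of Uehara et al. (2022), Cheng et al. (2023) introduced RAFFLE. Their main result, Theorem 2 of that paper, reduces the count to $\tilde O(H^3d^2K(d^2+K)/\epsilon^2)$. Its proof imports a theorem on maximum likelihood estimation (MLE) and a theorem comparing empirical with population covariance matrices in every direction. It then moves error bounds among three families of population covariance matrices.

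This paper addresses two questions about that proof.

- Can the full rate be obtained without comparing covariance matrices?
- Can all the statistical estimates be derived from one elementary inequality?

### 1.1 Main Contributions

We answer both questions affirmatively.

- **One probabilistic tool:** The analysis needs three scalar estimates. Each is the same supermartingale inequality with a different choice of factors.
- **No covariance comparison:** We bound the expected bonus by choosing the factors to be powers of determinant ratios. Their product telescopes, so only the finite model class needs a union bound.
- **One induction and one iteration:** A single induction proves that the output is accurate. To prove termination, we select one iteration by pigeonhole and treat its bonus and model error as one function.
- **Sample complexity:** We recover the $\epsilon$-optimal policy and system identification theorems of Cheng et al. (2023). The proof allows a wider range of parameters, one choice of which replaces $d^2+K$ by $K$.

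Several ingredients have precedents, which Section 5 identifies.

## 2 Preliminaries and Problem Formulation

**Notation.** Let $[H]=\{1,\dots,H\}$ and $\|v\|_A=\sqrt{v^\top Av}$. Total variation is normalized as $\|p-q\|_{TV}=\frac12\int|p-q|$, so it bounds the difference between the means of any $[0,1]$-valued function. We write $\rho[F]$ for the integral of $F$ against a measure $\rho$. The symbol $\tilde O$ hides logarithmic factors, including those in the size of the model class and in $1/\delta$.

### 2.1 Episodic MDPs

The MDP has a state space $\mathcal S$, an action set $\mathcal A$ of size $K$, a horizon $H$, a fixed initial state $s_1$ and transition densities $P^\star_h$. A policy $\pi$ consists of maps $\pi_h$ from states to action distributions. All maps are taken to be measurable.

For a model $P$, put $P_hg(s,a)=\int P_h(s'|s,a)g(s')\,ds'$. Let $\mathbb P^\pi_P$ be the law of the trajectory $(s_1,a_1,\dots,s_{H+1})$ under $P$ and $\pi$, and let $\mathbb E^\star_\pi$ denote expectation under $\mathbb P^\pi_{P^\star}$. Rewards are nonnegative and satisfy $\sum_h r_h(s_h,a_h)\le1$ for every state-action sequence. The value $V^\pi_{P,r}$ is the mean of this sum under $\mathbb P^\pi_P$.

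### 2.2 Low-rank MDPs

**Definition 1 (Low-rank MDPs).** A model $P$ has dimension $d$ if $P_h(s'|s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle$ for every $h$, where $\phi_h$ and $\mu_h$ take values in $\mathbb R^d$, $\|\phi_h(s,a)\|_2\le1$, and $\|\int\mu_h(s)g(s)\,ds\|_2\le\sqrt d$ for all $g:\mathcal S\to[0,1]$.

**Assumption 1 (Realizability).** The agent knows finite classes $\Phi$ and $\Psi$ containing the factors $\phi^\star$ and $\mu^\star$ of $P^\star$. Each candidate pair defines a model as in Definition 1.

The condition on candidates is explicit in Uehara et al. (2022) and is used implicitly by Cheng et al. (2023).

### 2.3 Reward-free RL and Learning Objectives

Exploration ends before any reward is revealed. A policy $\bar\pi$ is *$\epsilon$-optimal* for $r$ if $V^{\bar\pi}_{P^\star,r}\ge\max_\pi V^\pi_{P^\star,r}-\epsilon$. A model $\hat P$ achieves *$\epsilon$-accurate system identification* if
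$$
\mathbb E^\star_\pi\big\|\hat P_h(\cdot|s_h,a_h)-P^\star_h(\cdot|s_h,a_h)\big\|_{TV}\le\epsilon\qquad\text{for all }\pi\text{ and }h.
$$

## 3 The RAFFLE Algorithm

We recall the algorithm of Cheng et al. (2023). It takes deterministic parameters $\lambda_n,\hat\alpha_n,\zeta_n$ and starts from the uniform policy $\pi_0$. Iteration $n=1,2,\dots$ proceeds as follows. We suppress the index $n$ on the estimates.

**Exploration and MLE model estimation.** Episode $(n,h)$ follows $\pi_{n-1}$ before step $h-1$ and acts uniformly at steps $h-1$ and $h$, ignoring steps outside $[H]$. For $h\in[H]$, the estimate $\hat P_h=\langle\hat\phi_h,\hat\mu_h\rangle$ is a candidate maximizing the likelihood of the step-$h$ transitions in episodes $(1,h),\dots,(n,h)$.

**Exploration reward.** Let $x_h^\tau$ be the state-action pair at step $h$ of episode $(\tau,h+1)$. Set
$$
\hat U_h=\lambda_nI+\sum_{\tau=1}^n\hat\phi_h(x_h^\tau)\hat\phi_h(x_h^\tau)^\top,\qquad
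\hat b_h=\min\big\{1,\ \hat\alpha_n\|\hat\phi_h\|_{\hat U_h^{-1}}\big\}.
$$
The formula for $\hat U_H$ refers to an episode $(n,H+1)$, which the original pseudocode does not list. We count $H+1$ episodes per iteration. For $H\ge2$ one may instead omit that episode and set $\hat b_H=0$, since the proof then uses only that $\hat b_H$ lies between $0$ and the displayed formula.

**Exploration policy.** Starting from $\hat V^\pi_{H+1}=0$, define
$$
\hat Q^\pi_h=\min\{1,\ \hat b_h+\hat P_h\hat V^\pi_{h+1}\},\qquad
\hat V^\pi_h(s)=\sum_a\pi_h(a|s)\hat Q^\pi_h(s,a).
$$
The policy $\pi_n$ maximizes $\hat V^\pi:=\hat V^\pi_1(s_1)$.

**Termination criterion.** Exploration stops, with output $\hat P^\epsilon=\hat P$, as soon as
$$
2\hat V^{\pi_n}+2\sqrt{K\zeta_n}\le\epsilon.\tag{1}
$$

**Planning phase.** On receiving $r$, the agent returns $\bar\pi\in\arg\max_\pi V^\pi_{\hat P^\epsilon,r}$.

## 4 Upper Bounds on Sample Complexity

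Fix $\epsilon,\delta\in(0,1)$ and put
$$
L=\log\frac{3H|\Phi|^2|\Psi|^2}{\delta},\qquad \lambda_0=\frac1d\log\frac{3H|\Phi|}{\delta}.
$$
Note that $L\ge\lambda_0d\ge1$. We allow any parameters with $\hat\alpha_n>0$ nondecreasing and
$$
\lambda_n\ge\lambda_0,\qquad \hat\alpha_n^2\ge4(\lambda_nd+18KL),\qquad 0\le nK\zeta_n\le\hat\alpha_n^2.\tag{2}
$$
The following theorem is proved in Appendix A.

**Theorem 1 ($\epsilon$-optimal policy).** *Suppose Assumption 1 and (2) hold. Let $N$ be a positive integer with*
$$
N\ge\frac{144\,H^2d^2K\,\hat\alpha_N^2\log^2(6N)}{\epsilon^2}.\tag{3}
$$
*With probability at least $1-\delta$, RAFFLE stops after at most $(H+1)N$ trajectories, and*
$$
\sup_\pi\big\|\mathbb P^\pi_{\hat P^\epsilon}-\mathbb P^\pi_{P^\star}\big\|_{TV}\le\epsilon/2.\tag{4}
$$
*On the same event, $\bar\pi$ is $\epsilon$-optimal for every reward $r$.*

**The original parameters.** With $L_n=\log(2|\Phi||\Psi|nH/\delta)$ and an unspecified absolute constant $\beta_3$, Cheng et al. (2023) take
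$$
\lambda_n=\beta_3d\log(2nH|\Phi|/\delta),\qquad \hat\alpha_n^2=50\beta_3(K+d^2)L_n,\qquad \zeta_n=L_n/n.
$$
Since $L\le2L_n$ and $\lambda_nd\le\beta_3d^2L_n$, these satisfy (2) for any $\beta_3\ge3$. Solving (3) gives
$$
\tilde O\Big(\frac{H^3d^2K(d^2+K)}{\epsilon^2}\Big)
$$
trajectories, which is their Theorem 2. The hidden logarithms differ. Ours are $L_N\log^2(6N)$, and those in their appendix are of order $L_N^2$. We thus have one less power of $\log(|\Phi||\Psi|/\delta)$ and one more power of $\log N$.

**A smaller regularizer.** The choice $\lambda_n=\lambda_0$, $\hat\alpha_n^2=76KL$, $\zeta_n=0$ also satisfies (2). It needs only $\tilde O(H^3d^2K^2/\epsilon^2)$ trajectories.

The second learning objective, Theorem 3 of Cheng et al. (2023), follows from (4) alone. The argument is in Appendix B.

**Theorem 2 ($\epsilon$-accurate system identification).** *On the event of Theorem 1, $\hat P^\epsilon$ achieves $\epsilon$-accurate system identification.*

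The table compares what the two analyses require.

| Ingredient | Cheng et al. (2023) | This paper |
|---|---|---|
| MLE guarantee | imported | proved from the scalar inequality |
| Covariance concentration | imported | not needed |
| Population covariance matrices | three families | none |
| Accuracy of the output | two inductions | one induction |
| Termination | separate cumulative bounds for bonus and model error | one bound at one iteration |

## 5 Related Work

**Reward-free RL under low-rank MDPs.** The algorithm, its truncated value function and the division of the proof into accuracy and termination are due to Cheng et al. (2023). We do not revisit their lower bound or their representation learning result. Like them, we borrow two ideas from Uehara et al. (2022): applying Cauchy–Schwarz one step back in the learned features, and measuring progress in the true features. The covariance comparison that we avoid comes from Zanette, Cheng and Agarwal (2021, Lemma 39) and Uehara et al. (2022, Lemma 11). It is still in use, for example in Zhou et al. (2026).

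**Reward-known RL under low-rank MDPs.** The closest later work is Huang, Li, Liang and Yang (2026). They already control the empirical Gram matrix directly, with regularizer $1/d$ and a bonus scale of the form in (2). They also show that a truncated critic falls short by at most the current step's model error, which parallels our induction hypothesis. Their algorithm uses a joint two-step likelihood. Its rate, after rescaling rewards, is $\tilde O(H^3d^3K^2/\epsilon^2)$, which exceeds the RAFFLE bound when $K\gg d\gg1$.

Huang and Cheng (2026) obtain the near-optimal rescaled rate $\tilde O(H^2dK/\epsilon^2)$ for known rewards, which is sharper than any rate here. They use a different algorithm with a non-elliptical bonus. Its analysis combines a binary-testing formula, a trajectory Hellinger inequality and a zonotope volume argument. The main theorems of these two papers do not concern RAFFLE.

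**Sources of the techniques.** The square-root likelihood argument in Lemma 1(a) is classical (see Zhang, 2006; Agarwal et al., 2020). For a known feature map, Zanette, Dong, Lee and Brunskill (2021) bound expected uncertainty by combining monotonicity, a martingale inequality and the elliptical potential. Lemma 1(c) applies that idea to every candidate feature map. Lemma 3 is the standard determinant computation (Abbasi-Yadkori et al., 2011), and applying it to mean features follows the Bellman rank and bilinear class analyses (Jiang et al., 2017; Du et al., 2021). Bonuses that bound trajectory total variation appear in Huang, Liang and Yang (2023). Our contribution is the reduction of the full RAFFLE theorem to these few scalar facts.

## 6 Conclusions

The guarantee for RAFFLE follows from one supermartingale inequality, one determinant identity and Cauchy–Schwarz. The empirical covariance matrix never has to approximate its expectation. The term $d^2$ in $d^2+K$ was the price of the regularizer needed for that approximation, and it disappears when the regularizer is reduced.

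## A Proof of Theorem 1

For the analysis, let the exploration loop continue forever. This changes nothing up to the stopping time. For the estimates of iteration $n$, write
$$
f_h(s,a)=\|\hat P_h(\cdot|s,a)-P_h^\star(\cdot|s,a)\|_{TV},\qquad g_h(s)=\max_af_h(s,a),\qquad g_{H+1}=0.
$$

**Step 1** constructs an event $\mathcal E$ of probability at least $1-\delta$ on which three scalar estimates hold (Lemma 1). The remaining steps are deterministic.

**Step 2** shows that the exploration value bounds the error on whole trajectories.

**Proposition 1.** *On $\mathcal E$, for every iteration $n$ and policy $\pi$, we have $\|\mathbb P^\pi_{\hat P}-\mathbb P^\pi_{P^\star}\|_{TV}\le\hat V^\pi$.*

**Step 3** finds an iteration that passes the stopping test.

**Proposition 2.** *On $\mathcal E$, inequality (1) holds for some $n\le N$.*

These propositions imply the theorem. RAFFLE stops by iteration $N$, and when it stops, $\hat V^\pi\le\hat V^{\pi_n}\le\epsilon/2$ for all $\pi$. This gives (4). Total rewards lie in $[0,1]$, so for every $r$ and $\pi$,
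$$
V^\pi_{P^\star,r}\le V^\pi_{\hat P^\epsilon,r}+\epsilon/2\le V^{\bar\pi}_{\hat P^\epsilon,r}+\epsilon/2\le V^{\bar\pi}_{P^\star,r}+\epsilon.\qquad\blacksquare
$$

### A.1 Supporting Lemma

Let $\mathbb E_\tau$ denote expectation given the first $\tau-1$ iterations. Under this conditioning, define two laws of $(s_h,a_h)$ in the true environment:

- $\rho_h^\tau$ follows $\pi_{\tau-1}$ and takes a uniform action at step $h$. It is the law of $x_h^\tau$.
- $\nu_h^\tau$ also takes a uniform action at step $h-1$, if $h\ge2$. It is the law in episode $(\tau,h)$.

At iteration $n$, put $\rho_h=\sum_{\tau\le n}\rho_h^\tau$ and $\nu_h=\sum_{\tau\le n}\nu_h^\tau$. For every $F\ge0$,
$$
\rho_h[F]\le K\nu_h[F],\qquad\text{and for }h<H,\quad \rho_h\Big[P^\star_h\sum_aF(\cdot,a)\Big]=K\nu_{h+1}[F].\tag{5}
$$
The first relation holds because any action distribution is at most $K$ times the uniform one. The second describes how episode $(\tau,h+1)$ is generated.

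Our probabilistic tool is Lemma 2 in Appendix C. For nonnegative, integrable, adapted $Z_\tau$ and any level $\gamma>0$, with probability at least $1-e^{-\gamma}$,
$$
\sum_{\tau\le n}\mathbb E_\tau[1-Z_\tau]\le\gamma-\sum_{\tau\le n}\log Z_\tau\qquad\text{for all }n.\tag{6}
$$

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $n\ge1$ and $h\in[H]$,*
$$
\text{(a) }\ \nu_h[f_h^2]\le2L,\qquad
\text{(b) }\sum_{\tau\le n}\big(\hat P_hg_{h+1}(x_h^\tau)\big)^2\le18KL,\qquad
\text{(c) }\ \rho_h[\hat b_h^2]\le3d\hat\alpha_n^2\log(6n).
$$

*Proof.* Each part applies (6) to sequences indexed by $h$ and by fixed candidates. Parts (a) and (b) each use at most $H|\Phi|^2|\Psi|^2$ sequences, at level $L$. Part (c) uses at most $H|\Phi|$ sequences, at level $\lambda_0d$. Each part therefore fails with probability at most $\delta/3$. Let $\mathcal E$ be the event that all these instances of (6) hold. On $\mathcal E$ we may substitute the data-dependent estimates for the candidates.

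**(a)** For a candidate $P_h$, let $Z_\tau=\sqrt{P_h/P_h^\star}$, evaluated at the step-$h$ transition of episode $(\tau,h)$. If densities $p,q$ have affinity $A=\int\sqrt{pq}$, Cauchy–Schwarz gives
$$
\|p-q\|_{TV}^2\le\tfrac14\int(\sqrt p-\sqrt q)^2\int(\sqrt p+\sqrt q)^2=1-A^2\le2(1-A).
$$
Hence $\mathbb E_\tau[1-Z_\tau]\ge\frac12\nu_h^\tau\big[\|P_h-P_h^\star\|_{TV}^2\big]$. The candidate that maximizes the likelihood has $\sum_{\tau\le n}\log Z_\tau\ge0$, so (6) yields (a).

**(b)** The case $h=H$ is trivial. For $h<H$ and candidates $P_h,P'_{h+1}$, let
$$
g(s)=\max_a\|P'_{h+1}(\cdot|s,a)-P^\star_{h+1}(\cdot|s,a)\|_{TV},\qquad F=(P_hg)^2,\qquad Z_\tau=1+F(x_h^\tau).
$$
Since $\log(1+z)\ge z/2$ on $[0,1]$, (6) gives $\sum_{\tau\le n}F(x_h^\tau)\le2L+2\rho_h[F]$. For the estimated kernels, Jensen's inequality gives
$$
F\le(f_h+P_h^\star g_{h+1})^2\le2f_h^2+2P_h^\star\sum_af_{h+1}(\cdot,a)^2.
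$$
By (5) and (a), $\rho_h[F]\le8KL$. The sum is thus at most $2L+16KL\le18KL$.

**(c)** For a candidate $\phi_h$, let
$$
G_\tau=\lambda_0I+\sum_{i<\tau}\phi_h(x_h^i)\phi_h(x_h^i)^\top,\qquad
t_\tau(x)=\|\phi_h(x)\|^2_{G_\tau^{-1}},\qquad
Z_\tau=\big(1+t_\tau(x_h^\tau)\big)^{-(1+\lambda_0)}.
$$
Here $Z_\tau=(\det G_\tau/\det G_{\tau+1})^{1+\lambda_0}$, and Lemma 3 gives $-\sum_{\tau\le n}\log Z_\tau\le(1+\lambda_0)d\log(1+n)$.

The function $t_\tau$ is determined before iteration $\tau$ and takes values in $[0,1/\lambda_0]$. For $t$ in that interval, Bernoulli's inequality gives
$$
1-(1+t)^{-(1+\lambda_0)}\ge\frac{(1+\lambda_0)t}{1+(1+\lambda_0)t}\ge\frac{(1+\lambda_0)t}{2+t}\ge\frac{1+\lambda_0}{3}\min\{1,t\}.
$$
Inserting both bounds in (6) at level $\lambda_0d$, we obtain
$$
\sum_{\tau\le n}\rho_h^\tau\big[\min\{1,t_\tau\}\big]\le3d\big(1+\log(1+n)\big)\le3d\log(6n).
$$
Now take $\phi_h=\hat\phi_h$. For each $\tau\le n$ we have $G_\tau\preceq\hat U_h$. Since $\hat\alpha_n\ge1$, it follows that $\hat b_h^2\le\hat\alpha_n^2\min\{1,t_\tau\}$ at every state-action pair. Integrating against $\rho_h^\tau$ and summing over $\tau$ proves (c). $\blacksquare$

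Both propositions use Cauchy–Schwarz in the following form. If $G=\lambda I+\sum_\tau v_\tau v_\tau^\top$ with $\lambda>0$, and $\|w\|_2^2\le d$, then
$$
\langle v,w\rangle^2\le\|v\|_{G^{-1}}^2\|w\|_G^2\le\|v\|^2_{G^{-1}}\Big(\lambda d+\sum_\tau\langle v_\tau,w\rangle^2\Big).\tag{7}
$$

### A.2 Proof of Proposition 1

Suppose $g:\mathcal S\to[0,1]$ satisfies $\sum_{\tau\le n}(\hat P_hg(x_h^\tau))^2\le18KL$. Apply (7) with $G=\hat U_h$ and $w=\int\hat\mu_hg$. By (2),
$$
\hat P_hg\le\tfrac12\hat\alpha_n\|\hat\phi_h\|_{\hat U_h^{-1}}.
$$
The function $g_{h+1}$ qualifies by Lemma 1(b). So does the constant function $g_1(s_1)$, because $n\,g_1(s_1)^2\le K\nu_1[f_1^2]\le2KL$. Adding the two bounds gives
$$
g_1(s_1)+\hat P_hg_{h+1}\le\hat\alpha_n\|\hat\phi_h\|_{\hat U_h^{-1}}.\tag{8}
$$

Fix $\pi$. Let $D_h(s,a)$ be the total variation distance between the laws, under $\hat P$ and $P^\star$, of the trajectory that starts from $(s,a)$ at step $h$ and then follows $\pi$. The corresponding distance from a state is $\Delta_h(s)=\sum_a\pi_h(a|s)D_h(s,a)$, with $\Delta_{H+1}=0$. Compare both laws with the one that uses $\hat P_h$ for its first transition and $P^\star$ afterwards. The triangle inequality gives
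$$
D_h\le\min\{1,\ f_h+\hat P_h\Delta_{h+1}\}.
$$

We claim that $\Delta_h\le g_h+\hat V_h^\pi$. This is clear at $H+1$. If it holds at $h+1$, then
$$
D_h(s,a)\le\min\big\{1,\ g_h(s)+\hat P_hg_{h+1}(s,a)+\hat P_h\hat V^\pi_{h+1}(s,a)\big\}.\tag{9}
$$
Observe that $\hat Q_h^\pi=\min\{1,\hat\alpha_n\|\hat\phi_h\|_{\hat U_h^{-1}}+\hat P_h\hat V_{h+1}^\pi\}$, since truncating the bonus first has no effect. By (8), the right side of (9) is at most $g_h(s)+\hat Q^\pi_h(s,a)$. Averaging over $a$ proves the claim.

At $h=1$ and $s=s_1$, inequality (8) also absorbs the term $g_1(s_1)$ in (9). Hence $D_1(s_1,a)\le\hat Q_1^\pi(s_1,a)$, and $\Delta_1(s_1)\le\hat V^\pi$. $\blacksquare$

### A.3 Proof of Proposition 2

**Choosing the iteration.** Let $\ell=\log(6N)$. For $h\ge2$ define the mean feature $u_{n,h}=\mathbb E^\star_{\pi_n}[\phi^\star_{h-1}(s_{h-1},a_{h-1})]$, and let $u_{n,1}=e_1$, the first coordinate vector. Put
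$$
W_{n,h}=\frac1dI+\sum_{\tau=1}^{n-1}u_{\tau,h}u_{\tau,h}^\top,\qquad \theta_{n,h}=\|u_{n,h}\|^2_{W_{n,h}^{-1}}.
$$
Lemma 3, applied for each $h$, gives
$$
\sum_{n\le N}\log\Big(1+\sum_h\theta_{n,h}\Big)\le\sum_h\sum_{n\le N}\log(1+\theta_{n,h})\le Hd\ell.
$$
Since $N\ge Hd\ell$ by (3), some $n\le N$ satisfies
$$
\sum_h\theta_{n,h}\le e^{Hd\ell/N}-1\le 2Hd\ell/N.\tag{10}
$$
Fix this $n$.

**Checking the stopping test.** Let $c_h(s)=\frac12\max_a(\hat b_h+f_h)(s,a)\in[0,1]$. Because $\hat V^{\pi_n}_{h+1}$ takes values in $[0,1]$, we have $\hat Q_h^{\pi_n}\le\hat b_h+f_h+P^\star_h\hat V^{\pi_n}_{h+1}$. Unrolling gives
$$
\hat V^{\pi_n}\le2\sum_h\mathbb E^\star_{\pi_n}[c_h(s_h)].\tag{11}
$$
For every $\tau$ we can write $\mathbb E^\star_{\pi_\tau}[c_h(s_h)]=\langle u_{\tau,h},w_h\rangle$, where $w_h=\int\mu^\star_{h-1}c_h$ for $h\ge2$ and $w_1=c_1(s_1)e_1$. In both cases $\|w_h\|_2^2\le d$. With $B=2Kd\hat\alpha_N^2\ell$,
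$$
\begin{aligned}
\big(\mathbb E^\star_{\pi_n}[c_h(s_h)]\big)^2
&\overset{(i)}\le\theta_{n,h}\Big(1+\sum_{\tau=1}^{n-1}\mathbb E^\star_{\pi_\tau}[c_h(s_h)^2]\Big)\\
&\overset{(ii)}\le\theta_{n,h}\Big(1+\frac K2\rho_h\big[\hat b_h^2+f_h^2\big]\Big)\\
&\overset{(iii)}\le\theta_{n,h}\Big(1+\frac32Kd\hat\alpha_N^2\ell+K^2L\Big)\overset{(iv)}\le B\,\theta_{n,h}.
\end{aligned}
$$
Here $(i)$ uses (7) and Jensen's inequality. Step $(ii)$ uses $c_h^2\le\frac12\sum_a(\hat b_h^2+f_h^2)(\cdot,a)$ and the definition of $\rho_h^{\tau+1}$. Step $(iii)$ uses Lemma 1(a), Lemma 1(c) and (5). Step $(iv)$ uses $\hat\alpha_N^2\ge72KL$.

Finally, $\theta_{n,1}=1/(n-1+1/d)\ge1/n$, so (2) gives $K\zeta_n\le\hat\alpha_n^2/n\le B\theta_{n,1}$. Combining these bounds with (11), Cauchy–Schwarz, (10) and (3),
$$
\hat V^{\pi_n}+\sqrt{K\zeta_n}\le3\sum_h\sqrt{B\theta_{n,h}}\le3\sqrt{BH\cdot\frac{2Hd\ell}{N}}=6Hd\,\hat\alpha_N\,\ell\sqrt{\frac KN}\le\frac\epsilon2.\qquad\blacksquare
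$$

## B Proof of Theorem 2

Take $\hat P=\hat P^\epsilon$ and fix $\pi$ and $h$. Let $E_{s,a}=\{s':P_h^\star(s'|s,a)>\hat P_h(s'|s,a)\}$, and define
$$
Y=\mathbf 1\{s_{h+1}\in E_{s_h,a_h}\}-\hat P_h(E_{s_h,a_h}\,|\,s_h,a_h)\in[-1,1].
$$
The mean of $Y$ is $0$ under $\mathbb P^\pi_{\hat P}$ and is $\mathbb E^\star_\pi[f_h(s_h,a_h)]$ under $\mathbb P^\pi_{P^\star}$. The two means differ by at most twice the total variation distance between these laws. By (4), $\mathbb E^\star_\pi[f_h(s_h,a_h)]\le\epsilon$. $\blacksquare$

## C Auxiliary Lemmas

Ville's inequality (Ville, 1939) states that a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_nM_n\ge c)\le1/c$ for every $c>0$.

**Lemma 2 (Scalar supermartingale inequality).** *Let $Z_\tau\ge0$ be integrable and adapted to a filtration $(\mathcal F_\tau)$, and let $\mathbb E_\tau=\mathbb E[\,\cdot\,|\mathcal F_{\tau-1}]$. For every $\gamma>0$, inequality (6) holds with probability at least $1-e^{-\gamma}$, with the convention $\log0=-\infty$.*

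*Proof.* Since $me^{1-m}\le1$ for $m\ge0$, the process $M_n=\prod_{\tau\le n}Z_\tau e^{1-\mathbb E_\tau Z_\tau}$ is a nonnegative supermartingale. Apply Ville's inequality with $c=e^\gamma$ and take logarithms. $\blacksquare$

**Lemma 3 (Determinant bound).** *Let $v_1,v_2,\dots\in\mathbb R^d$ have norm at most $1$, let $\lambda\ge1/d$, and let $G_\tau=\lambda I+\sum_{i<\tau}v_iv_i^\top$. Then*
$$
\sum_{\tau\le n}\log\big(1+\|v_\tau\|^2_{G_\tau^{-1}}\big)\le d\log(1+n).
$$

*Proof.* We have $\det G_{\tau+1}=(1+\|v_\tau\|^2_{G_\tau^{-1}})\det G_\tau$, so the sum equals $\log\det(G_{n+1}/\lambda)$. The eigenvalues of $G_{n+1}/\lambda$ have mean at most $1+n/(\lambda d)\le1+n$. The arithmetic–geometric mean inequality completes the proof. $\blacksquare$
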